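# Robust Inference for Multiple Predictive Regressions at the Least Squares Rate with Size Distortion of Order $T^{-1/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao, Li and Fan (2024) prove that a corrected IVX statistic for linear restrictions in a multiple predictive regression has a normal or chi-square null limit. With persistent predictors, their test detects slopes of order $T^{-(1+\delta)/2}$, and its expansion retains terms of order $T^{-(1-\delta)/2}$. The tuning parameter $\delta\in(1/2,1)$ therefore trades power against size. We show that this trade-off can be avoided in their model. Under their assumptions, we construct one estimator whose t-ratios and Wald statistics have standard limits for every linear restriction. It attains the optimal rate $T$ for persistent predictors and $\sqrt T$ for stationary ones. Under stronger moment and dependence conditions, which allow GARCH errors, a randomized version of the studentized estimator is within $O(T^{-1/2})$ of the standard normal law in total variation. One-sided, marginal and joint tests then all have size distortion $O(T^{-1/2})$.

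## 1 Introduction

Many variables used to forecast asset returns have autoregressive roots near one and innovations correlated with the return. The null law of the least squares t-ratio then depends on local-to-unity parameters that cannot be estimated consistently. The usual remedy is IVX (Phillips and Lee, 2013; Kostakis et al., 2015), which instruments each predictor by a less persistent filter of itself.

IVX removes these parameters from the limit, but the limit is approached slowly. Hosseinkouchack and Demetrescu (2021) find terms of order $T^{-(1-\delta)/2}$ in the t-ratio, where $\delta$ governs the persistence of the instrument. Liao, Li and Fan (2024), henceforth LLF, extend this analysis to several predictors. They remove one such term and shrink another, and their Theorem 7 gives standard null limits for the corrected statistics. That theorem contains no error bound. At their choice $\delta=0.95$, the remaining term has order $T^{-1/40}$. A smaller $\delta$ reduces it but also lowers the rate $T^{(1+\delta)/2}$ of the estimator.

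### 1.1 Main Results and Contributions

Our procedure has three steps.

1. An augmented regression on one subsample estimates the slopes up to a linear function of the unknown roots.
2. A later subsample estimates the roots. Its instruments give all the root estimates the same random denominator.
3. The two estimates are combined so that the roots cancel. An auxiliary term then brings the total variance up to a fixed level.

The results improve Theorem 7 of LLF in three ways.

1. **Rate.** Under their assumptions, the null limits remain standard for every restriction and every mixture of persistent and stationary predictors. The rate for persistent predictors rises from $T^{(1+\delta)/2}$ to $T$ (Theorem 1).
2. **Size.** With more than eight moments and a summable dependence condition, the size distortion of the randomized version is $O(T^{-1/2})$, uniformly over restrictions and significance levels (Theorem 2). Their condition on the serial correlation of the predictor innovations is unchanged.
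3. **Power.** For every restriction, the test attains the best possible detection rate (Theorem 3).

These are results about rates. The constants are not optimized, and we make no claim about performance at a given sample size.

### 1.2 Brief Literature Review

For one predictor, Campbell and Yogo (2006), Jansson and Moreira (2006) and Elliott et al. (2015) obtain power at rate $T$ with nonstandard critical values. Breitung and Demetrescu (2015) reach that rate with squared instrumental variable statistics. Sign instruments (So and Shin, 1999) give normal t-ratios for a single slope, but Ibragimov et al. (2025) leave inference on subsets of slopes open in that framework. The closest work to our Theorem 1 is Cai et al. (2023), who report standard limits at rate $T$ in quantile regression by means of a simulated auxiliary regressor. Demetrescu et al. (2023) bootstrap IVX, and Holberg and Ditlevsen (2023) study its uniform validity. The randomized test of Pitarakis (2025) detects slopes of order $T^{-3/4}$. All of these are first-order results.

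Higher-order results include Chen and Deo (2009), for a Gaussian model with a stationary predictor, and Mikusheva (2015), for a scalar autoregression. We know of no earlier $O(T^{-1/2})$ size bound for a rate-optimal test of general restrictions with local-to-unity predictors.

Several of our ingredients are known.

- The augmented regression is that of Amihud and Hurvich (2004) and Amihud et al. (2009). We add a correction of the type in Phillips and Hansen (1990) and weights like those of Zhu et al. (2014).
- Obtaining normality by fixing a quadratic variation goes back to Lai and Siegmund (1983); see also Ying et al. (2023). Filling up that variation with independent increments is a standard device (Bolthausen, 1982).
- Our bandwidth follows the observation of Sun et al. (2008) that size depends on the bias and variance of a long-run variance estimate, rather than on its root mean squared error.
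- The proofs use martingale approximation (Gordin, 1969; Phillips and Solo, 1992), coupling (Wu, 2005), and Lindeberg's method in the style of Chatterjee (2006) and Dedecker et al. (2009).

Section 2 gives the model. Section 3 constructs the test and states the results. Section 4 concludes, and the Appendix contains the proofs.

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\|\cdot\|_r$ is the $L^r$ norm. The entrywise product is $\odot$, and $\operatorname{dg}(\cdot)$ is the vector of diagonal entries. Inequalities between symmetric matrices refer to the semidefinite order.

## 2 The Model and the Higher-order Terms

For $t=1,\dots,T$ and a fixed number $K$ of predictors, let
$$
y_t=\mu+x_{t-1}^\top\beta+u_t,\qquad x_{i,t}=\rho_ix_{i,t-1}+v_{i,t},\quad i=1,\dots,K. \tag{1}
$$
Predictor $i$ is strongly dependent (SD) if $\rho_i=1+c_i/T$ with a fixed real $c_i$. It is weakly dependent (WD) if $\rho_i\in(-1,1)$ is fixed. Each predictor is of one of these types, and the types are unknown. We test $H_0:R\beta=r_J$, where $R$ is $J\times K$ with rank $J$.

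**Assumption 1.** The process $\epsilon_t=(u_t,\varepsilon_t^\top)^\top$ is a strictly stationary and ergodic martingale difference sequence for a filtration $(\mathcal F_t)$. Its conditional covariance matrix is almost surely positive definite, $E|\epsilon_t|^4<\infty$, and
$$
\operatorname{Cov}\{\operatorname{vec}(\epsilon_j\epsilon_j^\top),\operatorname{vec}(\epsilon_0\epsilon_0^\top)\}\to0\quad\text{as }j\to\infty .
$$
Moreover, $v_t=\sum_{j\ge0}F_j\varepsilon_{t-j}$, where $F_0=I_K$, $\sum_jj|F_j|<\infty$, and $\sum_jF_j$ is nonsingular. The initial value $x_0$ is $\mathcal F_0$-measurable and is $o_p(\sqrt T)$.

These are the conditions of LLF, with four moments in place of $4+\nu$. The next assumption is needed only for the error bound.

**Assumption 2.** We have $\epsilon_t=f(\iota_t,\iota_{t-1},\dots)$ and $\mathcal F_t=\sigma(\iota_j:j\le t)$ for an i.i.d. sequence $(\iota_t)$. Let $\epsilon_t^*$ be obtained by replacing $(\iota_j)_{j\le0}$ with an independent copy. For some $p>8$,
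$$
\|\epsilon_0\|_p<\infty,\qquad \sum_{t\ge1}\|\epsilon_t-\epsilon_t^*\|_p<\infty,\qquad \|x_0\|_p=O(\sqrt T).
$$

**Remark 1.** Consider a GARCH error $u_t=\varsigma_t\iota_{1,t}$ with $\varsigma_t^2=\varphi_0+\varphi_1\varsigma_{t-1}^2+\varphi_2u_{t-1}^2$. Its coupling distance decays geometrically if $E(\varphi_1+\varphi_2\iota_{1,t}^2)^{p/2}<1$. For Gaussian shocks and $(\varphi_1,\varphi_2)=(0.85,0.1)$, this holds for some $p>8$.

LLF trace the distortion of IVX to two sources. Demeaning makes the instrument depend on future errors, which causes their deformation effect. The score is also divided by a random variance that is correlated with it, which causes their displacement and variance enlargement effects.

Our construction addresses both. For the SD slopes, weights that depend on the future multiply only the part of the error that is asymptotically independent of the predictors. The score is never divided by its own random variance.

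## 3 The Improved Test

### 3.1 A Sample Splitting Procedure to Eliminate the Roots

Put $m=\lfloor\sqrt T\rfloor$ and $n=\lfloor(T-Km-1)/4\rfloor$. For $j=1,\dots,4$, define
$$
\mathcal I_j=\{(j-1)n+1,\dots,jn\},\qquad \langle f_t\rangle_j=\frac1n\sum_{t\in\mathcal I_j}f_t .
$$
Classify predictor $i$ as SD if the sample variance of $x_{i,t-1}$ over $t\in\mathcal I_3$ exceeds $\sqrt n$. Order the predictors so that $x_t=(x_t^{s\top},x_t^{w\top})^\top$, with the $k$ predictors classified as SD first. Empty blocks are omitted. Set
$$
X_t=x_t^s/\sqrt n,\qquad D=\operatorname{diag}(nI_k,\sqrt n\,I_{K-k}).
$$

**Nuisance parameters.** Under the true classification, let $\mathring x_t$ be the stationary version of $x_t^w$. Put $\Sigma_w=E\mathring x_t\mathring x_t^\top$ and $w_t=\Sigma_w^{-1}\mathring x_{t-1}u_t$. The nuisance parameter $\vartheta=(\sigma^2,\omega,\Lambda,\Omega,\Xi)$ consists of
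$$
\begin{gathered}
\sigma^2=Eu_t^2,\qquad \omega=\sum_{j\ge0}Ev_{t+j}^su_t,\qquad \Lambda=\sum_{j\ge1}Ev_t^sv_{t+j}^{s\top},\\
\Omega=Ev_t^sv_t^{s\top}+\Lambda+\Lambda^\top,\qquad \Xi=Ew_tw_t^\top .
\end{gathered}
$$
Write $\gamma=\Omega^{-1}\omega$, $\Gamma=\operatorname{diag}(\gamma)$ and $\sigma_e^2=\sigma^2-\omega^\top\gamma$. By Assumption 1, $\vartheta$ lies in the open set $\Theta$ on which $\Omega>0$, $\Xi>0$ and $\sigma_e^2>0$.

Let $(\tilde\mu,\tilde\beta)$ be the OLS estimator on $\mathcal I_3$, and put $\hat u_t=y_t-\tilde\mu-x_{t-1}^\top\tilde\beta$ for all $t$. Let $S_{ww}$ be the sample covariance matrix of $x_{t-1}^w$ on $\mathcal I_3$, and let $Y_t=x_{t+m}^s-x_t^s$. The estimator $\hat\vartheta$ consists of
$$
\begin{gathered}
\hat\sigma^2=\langle\hat u_t^2\rangle_3,\qquad
\hat\Xi=S_{ww}^{-1}\langle x_{t-1}^wx_{t-1}^{w\top}\hat u_t^2\rangle_3S_{ww}^{-1},\qquad
\hat\omega=\langle(\Delta x_t^s+Y_t)\hat u_t\rangle_4,\\
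\hat\Lambda=\langle\Delta x_t^sY_t^\top\rangle_4,\qquad
\hat\Omega=\langle\Delta x_t^s\Delta x_t^{s\top}\rangle_4+\hat\Lambda+\hat\Lambda^\top .
\end{gathered} \tag{2}
$$
It determines $\hat\gamma$, $\hat\Gamma$ and $\hat\sigma_e^2$.

**Instruments.** Fix $\lambda>0$. For $z\in\mathbb R^k$, let $q(z)=(1,z^\top)^\top$ and
$$
h(z)=\frac{q(z)}{|q(z)|},\qquad
\kappa(z)=\prod_{j=1}^k\frac{z_j^2}{z_j^2+\lambda},\qquad
g_i(z)=\frac{z_i}{z_i^2+\lambda}\prod_{j\ne i}\frac{z_j^2}{z_j^2+\lambda}.
$$
These functions and all their derivatives are bounded. The vector $g=(g_1,\dots,g_k)^\top$ is chosen so that
$$
g_i(z)z_i=\kappa(z)\quad\text{for every }i. \tag{3}
$$
A subscript $t$ on these functions, or on their Jacobians, means evaluation at $X_{t-1}$. Define
$$
\begin{gathered}
A=\langle h_tq_t^\top\rangle_1,\qquad H=\langle h_th_t^\top\rangle_1,\qquad \dot H=\langle\nabla h_t\rangle_1,\\
\bar\kappa=\langle\kappa_t\rangle_2,\qquad G=\langle g_tg_t^\top\rangle_2,\qquad \dot G=\langle\nabla g_t\rangle_2 .
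\end{gathered}
$$
The matrix $A$ is symmetric, and $0\le H\le A$. With $\Pi=(0_k,I_k)$ and $\operatorname{adj}$ denoting the adjugate, put
$$
\psi=\frac{\det A}{\det(A+\lambda I)},\qquad B=\frac{\Pi\operatorname{adj}(A)}{\det(A+\lambda I)},\qquad d=\psi\bar\kappa. \tag{4}
$$
Then $BA=\psi\Pi$, and $\psi,\bar\kappa\in[0,1]$.

**Scores.** The scores of the augmented regression and of the autoregressions are
$$
\begin{aligned}
\hat M_1&=\sqrt n\,\langle h_t(\hat u_t-\hat\gamma^\top\Delta x_t^s)\rangle_1+\dot H\hat\Lambda\hat\gamma,\\
\hat M_2&=\operatorname{dg}\big(\sqrt n\,\langle g_t\Delta x_t^{s\top}\rangle_2-\dot G\hat\Lambda\big).
\end{aligned} \tag{5}
$$
Both have a drift that depends on the roots. To describe their noise, put
$$
\begin{gathered}
M_u=\sqrt n\langle h_tu_t\rangle_1,\qquad M_v=\sqrt n\langle h_tv_t^{s\top}\rangle_1-\dot H\Lambda,\\
M_2=\operatorname{dg}\big(\sqrt n\langle g_tv_t^{s\top}\rangle_2-\dot G\Lambda\big),\qquad M_3=\sqrt n\langle w_t\rangle_3,
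\end{gathered}
$$
and
$$
\mathcal M(\hat\vartheta)=\bar\kappa B\{M_u-M_v\hat\gamma+\dot H(\hat\Lambda-\Lambda)\hat\gamma\}
+\psi\hat\Gamma\{M_2-\operatorname{dg}[\dot G(\hat\Lambda-\Lambda)]\}.
$$
Let $a=(a_s^\top,a_w^\top)^\top=D(\tilde\beta-\beta)$. The two drifts cancel in the following combination.

**Proposition 1.** *If the classification is correct and the estimates are defined, then*
$$
\bar\kappa B\hat M_1+\psi\hat\Gamma\hat M_2=-d\,a_s+\mathcal M(\hat\vartheta)-\bar\kappa B\langle h_tx_{t-1}^{w\top}\rangle_1a_w .
$$

### 3.2 A Method to Fix the Variance

Define
$$
\begin{aligned}
V(\vartheta)&=\operatorname{diag}\big\{\sigma_e^2\bar\kappa^2BHB^\top+\psi^2\Gamma(G\odot\Omega)\Gamma,\ \ d^2\Xi\big\},\\
\tau^2(\vartheta)&=\frac{\sigma_e^2+\operatorname{tr}(\Gamma\Omega\Gamma)}{2\lambda}+2\operatorname{tr}\Xi .
\end{aligned} \tag{6}
$$
The Appendix shows that $0\le V\le\tau^2I_K/2$ throughout $\Theta$. Write $\hat V$ and $\hat\tau$ for the values at $\hat\vartheta$. The gap between $\hat V$ and $\hat\tau^2I_K$ is filled with a $K$-vector $\zeta$, chosen in one of two ways.

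- **Residual version:** $\zeta_i=(m\hat\sigma^2)^{-1/2}\sum_{j=1}^m\hat u_{4n+(i-1)m+j}$. This version uses only the data.
- **Randomized version:** $\zeta\sim N(0,I_K)$ is drawn independently of the data.

The estimator and its scale factor are
$$
\hat\beta=\tilde\beta+\frac{D^{-1}}{d+1/n}\left\{\begin{pmatrix}\bar\kappa B\hat M_1+\psi\hat\Gamma\hat M_2\\0_{K-k}\end{pmatrix}+(\hat\tau^2I_K-\hat V)^{1/2}\zeta\right\},
\qquad \hat s=\frac{\hat\tau}{d+1/n}. \tag{7}
$$
If OLS is undefined or $\hat\vartheta\notin\Theta$, set $\hat\beta=0$ and $\hat s=1$. The studentized error is
$$
N_T=\hat s^{-1}D(\hat\beta-\beta).
$$
The Wald statistic and, for $J=1$, the t-ratio are
$$
Q=\frac{(R\hat\beta-r_J)^\top(RD^{-2}R^\top)^{-1}(R\hat\beta-r_J)}{\hat s^2},\qquad
Q^t=\frac{R\hat\beta-r_J}{\hat s\,(RD^{-2}R^\top)^{1/2}}. \tag{8}
$$

The construction rests on an exact property of the leading term of $N_T$.

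**Proposition 2.** *Let $(u_t,\eta_t^\top)^\top$, $t\le2n$, be i.i.d. centered Gaussian vectors with $Eu_t^2=\sigma^2$, $E\eta_tu_t=\omega$ and $E\eta_t\eta_t^\top=\Omega$. Let $X_t$ be any measurable function of $(X_0,\eta_1,\dots,\eta_t)$. Suppose that these innovations, $X_0$, $M_3\sim N(0,\Xi)$ and $\zeta\sim N(0,I_K)$ are independent. Then*
$$
N^0=\frac1\tau\left\{\begin{pmatrix}\bar\kappa B\sqrt n\langle h_t(u_t-\gamma^\top\eta_t)\rangle_1+\psi\Gamma\sqrt n\langle g_t\odot\eta_t\rangle_2\\ dM_3\end{pmatrix}+(\tau^2I_K-V)^{1/2}\zeta\right\} \tag{9}
$$
*has exactly the law $N(0,I_K)$, for every $n$ and $K$.*

Thus persistence alone causes no deformation, displacement or variance enlargement of any order in this term.

### 3.3 Size and Power

**Theorem 1.** *Under Assumption 1, for either version of $\zeta$, we have $N_T\xrightarrow{d}N(0,I_K)$. The scale $\hat s$ converges in distribution to a variable with values in $(0,\infty)$. Hence SD slopes are estimated at rate $T$ and WD slopes at rate $\sqrt T$. Under $H_0$, $Q\xrightarrow{d}\chi_J^2$ and, when $J=1$, $Q^t\xrightarrow{d}N(0,1)$.*

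**Theorem 2.** *Under Assumptions 1 and 2, the randomized version satisfies*
$$
\sup_{\mathcal E\text{ Borel}}\big|P(N_T\in\mathcal E)-P\{N(0,I_K)\in\mathcal E\}\big|\le CT^{-1/2}.
$$
*Under $H_0$, the laws of $Q$ and $Q^t$ are within $CT^{-1/2}$ of $\chi^2_J$ and $N(0,1)$ in total variation. The constant $C$ does not depend on $T$, $\mu$, $\beta$, $R$ or $r_J$.*

**Remark 2.** We do not claim that $N_T$ and $\hat s$ are asymptotically independent. Independence is unnecessary because, under correct classification, the only random part of $\hat s^2D^{-2}$ is a scalar. This is the purpose of (3). With a separate denominator for each root, a restriction involving several slopes would combine the coordinates of $N_T$ with random weights that depend on them.

**Remark 3.** The external draw in Theorem 2 can formally be avoided. Suppose that $u_T$ has a conditional density given $\mathcal F_{T-1}$ whose total variation is bounded by a constant, as with Gaussian GARCH errors. If $f$ is the conditional density of $y_T$, the fractional part of $Ty_T$ has conditional density
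$$
T^{-1}\sum_{j\in\mathbb Z}f\{(j+z)/T\}=1+O(T^{-1}),\qquad 0\le z<1.
$$
Let $\zeta$ be its image under a Borel map that sends the uniform law to $N(0,I_K)$. Observation $T$ is used nowhere else, so Theorem 2 also holds for this function of the data.

For power, let $\beta$ depend on $T$. With $D$ given by the true classification, put
$$
b_T=(RD^{-2}R^\top)^{-1/2}(R\beta-r_J).
$$
If the restriction involves only SD slopes, then $|b_T|\asymp T|R\beta-r_J|$.

**Theorem 3.** *Let Assumption 1 hold, fix a level $\alpha\in(0,1)$, and use either version of $\zeta$.*

*(i) For every $\pi_0<1$ there is a finite $b_0$ such that the test based on $Q$ has asymptotic power at least $\pi_0$ whenever $|b_T|\ge b_0$.*

*(ii) If $J=1$ and $b_T\to b>0$, the power of the right-sided test based on $Q^t$ has lower limit strictly above $\alpha$. The same holds for the left-sided test when $b<0$.*

*(iii) Suppose that $\epsilon_t$ is i.i.d. Gaussian, $v_t=\varepsilon_t$ and $x_0=0$. Then the power of any test exceeds its size by at most $C|b_T|$, even if the intercept, roots and covariances are known.*

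**Algorithm 1.** Construction of $Q$ and $Q^t$.

1. On $\mathcal I_3$, classify the predictors and compute OLS.
2. Estimate the nuisance parameters by (2).
3. On $\mathcal I_1$ and $\mathcal I_2$, compute the weights (4) and the scores (5).
4. Form $\hat\beta$ and $\hat s$ from (6) and (7).
5. Compare (8) with chi-square or normal critical values.

## 4 Conclusion

In the model of LLF, standard critical values are compatible with the optimal detection rate for every linear restriction. Under Assumption 2, the size distortion can at the same time be made $O(T^{-1/2})$.

The construction uses the diagonal, intercept-free predictor equation in (1). Like Theorem 7 of LLF, our results take $K$ as fixed and do not cover roots between the SD and WD classes. The estimator depends on the units of the predictors. Sample splitting and the auxiliary term cost a constant factor in precision, which may be large. Reducing that factor and treating intermediate roots remain open.

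## A Proofs

We treat the two sets of assumptions together. Under Assumption 1 alone, $p=4$ and $\varrho_n$ denotes a nonrandom sequence tending to zero. Under both assumptions, $p>8$ and $\varrho_n=Cn^{-1/2}$. Both $C$ and $\varrho_n$ may change from line to line, and $T$ is large.

In the first case we replace $x_0$ by $x_01\{|x_0|\le\sqrt T\}$, which changes the data with vanishing probability. Thus $\|x_0\|_p\le C\sqrt n$ in both cases.

All quantities use the true classification, which Lemma 4 justifies. From now on, $v_t$ and $F_j$ denote their SD rows, and $\rho$ is the diagonal matrix of SD roots. Put $c_n=n\operatorname{dg}(\rho-I_k)$ and $E_t=E(\cdot\mid\mathcal F_t)$. Then $c_n$ is bounded and
$$
\Delta x_t^s=v_t+n^{-1/2}\operatorname{diag}(c_n)X_{t-1}. \tag{A1}
$$

### A.1 Exact identities

**Proof of Proposition 1.** Put $a_0=\sqrt n(\tilde\mu-\mu)$. Then
$$
\hat u_t=u_t-n^{-1/2}(a_0+X_{t-1}^\top a_s+x_{t-1}^{w\top}a_w).
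$$
Substituting this and (A1) into (5), and using (3), gives
$$
\begin{aligned}
\hat M_1&=M_u-M_v\hat\gamma+\dot H(\hat\Lambda-\Lambda)\hat\gamma-A\begin{pmatrix}a_0\\a_s+\hat\Gamma c_n\end{pmatrix}-\langle h_tx_{t-1}^{w\top}\rangle_1a_w,\\
\hat M_2&=M_2-\operatorname{dg}[\dot G(\hat\Lambda-\Lambda)]+\bar\kappa c_n .
\end{aligned}
$$
Since $BA=\psi\Pi$, the intercept drops out of the combination and the two terms $d\hat\Gamma c_n$ cancel. ∎

It follows from (7) that
$$
\hat\tau N_T=\begin{pmatrix}\mathcal M(\hat\vartheta)\\ dM_3\end{pmatrix}+(\hat\tau^2I_K-\hat V)^{1/2}\zeta+\mathcal R_1,\qquad
\mathcal R_1=\begin{pmatrix}-\bar\kappa B\langle h_tx_{t-1}^{w\top}\rangle_1a_w\\ d(a_w-M_3)\end{pmatrix}+\frac an . \tag{A2}
$$

**Properties of the weights.** The collection $U=(A,H,\bar\kappa,G)$ lies in the convex set $\mathcal U$ defined by
$$
0\le H\le A,\qquad \operatorname{tr}H\le1,\qquad 0\le\bar\kappa\le1,\qquad G\ge0,\qquad G_{ii}\le1/(4\lambda).
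$$
If $A$ is singular, then $BAB^\top=0$. Otherwise $BAB^\top=\psi^2\Pi A^{-1}\Pi^\top$, and each eigenvalue $z$ of $A$ satisfies $\psi^2/z\le z/(z+\lambda)^2\le1/(4\lambda)$. Hence $BHB^\top\le I_k/(4\lambda)$. Also, $\Gamma(G\odot\Omega)\Gamma$ is positive semidefinite with trace at most $\operatorname{tr}(\Gamma\Omega\Gamma)/(4\lambda)$. Therefore $0\le V\le\tau^2I_K/2$ on $\Theta\times\mathcal U$.

With $A_\lambda=\lambda(A+\lambda I)^{-1}$, we have
$$
\psi=\det(I-A_\lambda),\qquad B=\lambda^{-1}\Pi\operatorname{adj}(I-A_\lambda)A_\lambda .
$$
Both are polynomials in $A_\lambda$. They are therefore bounded, with bounded derivatives of every order, on $\{A\ge0\}$.

**Proof of Proposition 2.** The variables $u_t-\gamma^\top\eta_t$ are i.i.d. $N(0,\sigma_e^2)$ and independent of the whole $\eta$ path. Condition on that path and on $X_0$. In $\tau N^0$, the terms other than $\psi\Gamma\sqrt n\langle g_t\odot\eta_t\rangle_2$ then sum to a centered Gaussian vector with covariance
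$$
\tau^2I_K-\operatorname{diag}\{\psi^2\Gamma(G\odot\Omega)\Gamma,\,0\}.
$$
For $z=(z_s^\top,z_w^\top)^\top\in\mathbb R^K$, put $f_t=n^{-1/2}\psi\operatorname{diag}(g_t)\Gamma z_s$. It follows that
$$
Ee^{\mathrm i\tau z^\top N^0}=e^{-\tau^2|z|^2/2}\,E\prod_{t\in\mathcal I_2}\exp\big(\mathrm if_t^\top\eta_t+\tfrac12f_t^\top\Omega f_t\big).
$$
Because $\psi$ is determined by the first subsample, $f_t$ is bounded and known at time $t-1$. Each factor in the product has conditional mean one. The last expectation is therefore one. ∎

### A.2 Moment bounds

We use Burkholder's inequality in the form $\|\sum_t\xi_t\|_r^2\le C\sum_t\|\xi_t\|_r^2$, valid for martingale differences and $r\ge2$.

Suppose that $\xi_t$ is adapted and $\sum_{j\ge0}\sup_t\|E_t\xi_{t+j}\|_r<\infty$. Put $\tilde\xi_t=\sum_{j\ge1}E_t\xi_{t+j}$ and $\xi_t^\sharp=\xi_t+\tilde\xi_t-\tilde\xi_{t-1}$. Both are bounded in $L^r$, and $\xi_t^\sharp$ is a martingale difference. Summation by parts gives
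$$
\sum_{t=i}^jf_{t-1}\xi_t=\sum_{t=i}^jf_{t-1}\xi_t^\sharp+\sum_{t=i}^j(f_t-f_{t-1})\tilde\xi_t+f_{i-1}\tilde\xi_{i-1}-f_j\tilde\xi_j. \tag{A3}
$$

Call $\chi_t=\sum_{j\ge0}\phi_j\epsilon_{t-j}$ *short-memory* if $\sum_j(1+j)|\phi_j|<\infty$. Such a process meets the condition for (A3) with $r=p$. Examples are $u_t$, $v_t$, $\mathring x_t$ and their lags.

Write $\eta_t=v_t^\sharp=(\sum_jF_j)\varepsilon_t$. Then $E\eta_t\eta_t^\top=\Omega$, $E\eta_tu_t=\omega$ and $Ev_t\tilde v_t^\top=\Lambda$. Define
$$
X_t^0=\rho X_{t-1}^0+n^{-1/2}\eta_t,\qquad X_0^0=X_0.
$$
The powers $\rho^j$, $j\le T$, are bounded and have increments $O(1/n)$. Hence (A1) and (A3) yield, uniformly in $t\le T$,
$$
\|X_t\|_p\le C,\qquad \|X_t-X_t^0\|_p+\|\Delta X_t\|_p\le Cn^{-1/2}. \tag{A4}
$$
For Lipschitz $f$, short-memory $\chi_t$ and any interval $\mathcal I\subset\{0,\dots,T\}$, it follows that
$$
\Big\|\sum_{t\in\mathcal I}f(X_t)\chi_t\Big\|_{p/2}\le C\sqrt n. \tag{A5}
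$$
Indeed, replacing $f(X_t)$ by $f(X_{t-1})$ for $t\ge1$ costs $C\sqrt n$, and (A3) then applies.

Next let $\xi_t$ be a centered product of $r\in\{2,4\}$ scalar short-memory processes. Under Assumption 2, each factor satisfies
$$
\sum_{t\ge1}\|\chi_t-\chi_t^*\|_p\le C\sum_j(1+j)|\phi_j|<\infty .
$$
Since $E_0\xi_t^*=0$, Hölder's inequality gives the first of the bounds
$$
\sum_{t\ge0}\|E_0\xi_t\|_{p/r}<\infty,\qquad
\Big\|\sum_tf_t\xi_t\Big\|_{p/r}\le C\Big(\sum_tf_t^2\Big)^{1/2}\quad\text{for nonrandom }f_t. \tag{A6}
$$
For the second, write $\xi_t=\sum_{j\ge0}(E_{t-j}-E_{t-j-1})\xi_t$ and apply Burkholder's inequality for each $j$. Under Assumption 1 alone, we use the ergodic theorem instead. In both cases,
$$
\|\langle\xi_t\rangle_j\|_{p/r}\le\varrho_n. \tag{A7}
$$

Finally, $(u_t,\eta_t^\top,w_t^\top)^\top$ is a stationary, ergodic and square-integrable martingale difference sequence. Its normalized partial sums therefore converge weakly to Brownian motion with the same covariance (Hall and Heyde, 1980, Chapter 4). Consequently $X^0_{\lfloor n\cdot\rfloor}$ converges on $[0,4]$ to an Ornstein–Uhlenbeck process $\mathcal X$ started at zero. Its quadratic variation per unit time is $\Omega>0$. Almost surely, it is not confined to a hyperplane on any interval.

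Write $M=(M_u,M_v,M_2,M_3)$. A superscript $0$ on $h_t$, $g_t$ or $U$ means that $X^0$ replaces $X$. Put
$$
M^0=\sqrt n\,\big(\langle h_t^0u_t\rangle_1,\ \langle h_t^0\eta_t^\top\rangle_1,\ \langle g_t^0\odot\eta_t\rangle_2,\ \langle w_t\rangle_3\big).
$$

**Lemma 1.** *We have $\|M\|_{p/2}+\|M^0\|_{p/2}\le C$ and $\|U-U^0\|_p+\|M-M^0\|_{p/4}\le\varrho_n$.*

*Proof.* The first claim follows from (A3), (A4) and Burkholder's inequality. The functions averaged in $U$ are Lipschitz, so (A4) bounds $U-U^0$. It also shows that replacing $X$ by $X^0$ in the martingale sums costs $Cn^{-1/2}$ in $L^{p/2}$.

It remains to replace $v_t$ by $\eta_t$. Let $f$ be an entry of $h$ or $g$. By (A1) and Taylor's formula, $f(X_t)-f(X_{t-1})$ equals $n^{-1/2}\nabla f(X_{t-1})v_t$ up to $C/n$ in $L^{p/2}$. Put $\xi_t=v_t\tilde v_t^\top-\Lambda$. Then (A3) gives
$$
\sqrt n\langle f(X_{t-1})(v_t-\eta_t)^\top\rangle_j-\langle\nabla f(X_{t-1})\rangle_j\Lambda=\langle\nabla f(X_{t-1})\xi_t\rangle_j
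$$
up to $Cn^{-1/2}$ in $L^{p/3}$.

Under Assumption 1 alone, freeze $\nabla f(X_{t-1})$ on blocks of length $l$. The right side has $L^1$ norm at most $Cln^{-1/2}+C\|l^{-1}\sum_{t=1}^l\xi_t\|_1$. Let $n\to\infty$ and then $l\to\infty$, using the ergodic theorem.

Under Assumption 2, put $\tilde F_j=\sum_{i>j}F_i$. The martingale property gives
$$
E_0(v_t\tilde v_t^\top)=(E_0v_t)(E_0\tilde v_t)^\top+\sum_{j<t}F_jE_0(\varepsilon_{t-j}\varepsilon_{t-j}^\top)\tilde F_j^\top .
$$
Therefore
$$
\|E_0\xi_t\|_{p/2}\le C\sum_{j\ge t}|F_j|+C\sum_{j<t}|F_j|\,\big\|E_0(\varepsilon_{t-j}\varepsilon_{t-j}^\top)-E\varepsilon_0\varepsilon_0^\top\big\|_{p/2}.
$$
This is summable in $t$ by (A6). A second application of (A3) bounds $\langle\nabla f(X_{t-1})\xi_t\rangle_j$ by $Cn^{-1/2}$ in $L^{p/3}$. ∎

Put $\check Y_t=\sum_{l=1}^m\rho^{m-l}v_{t+l}$ and $\check\Lambda=\langle v_t\check Y_t^\top\rangle_4$. Define the infeasible estimator
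$$
\check\vartheta=\big(\sigma^2,\ Ev_0u_0+\langle\check Y_tu_t\rangle_4,\ \check\Lambda,\ Ev_0v_0^\top+\check\Lambda+\check\Lambda^\top,\ \Xi\big).
$$

**Lemma 2.** *We have $\|\check\vartheta-\vartheta\|_{p/2}\le Cn^{-1/4}+\varrho_n$ and $\|E_{3n}\check\vartheta-\vartheta\|_{p/2}\le\varrho_n$.*

*Proof.* Let $\chi_t=\sum_j\phi_j\epsilon_{t-j}$ be $u_t$ or an entry of $v_t$. Since $\sum_{l\ge1}l|E\chi_0v_l|<\infty$, the mean of $\langle\chi_t\check Y_t\rangle_4$ differs from $\sum_{l\ge1}E\chi_0v_l$ by at most $C(1/m+m/n)\le Cn^{-1/2}$.

Write an entry of $\sum_{t\in\mathcal I_4}\chi_t\check Y_t$ as $\sum_{i,j}\epsilon_i^\top P_{ij}\epsilon_j$, where the index $i$ comes from $\chi_t$. Put $\nu_i=\sum_{t\in\mathcal I_4}|\phi_{t-i}|$, with $\phi_j=0$ for $j<0$. Then
$$
\nu_i\le C,\qquad \sum_i\nu_i\le Cn,\qquad \sum_{i\le3n}\nu_i\le C.
$$
The coefficients of $\check Y_t$ on the innovations are bounded, and their norms sum to at most $Cm$. Hence $|P_{ij}|\le C\nu_i$ and $\sum_j|P_{ij}|^2\le Cm\nu_i^2$.

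Two applications of Burkholder's inequality bound the part with $i\ne j$ in $L^{p/2}$ by
$$
C\Big(\sum_{i,j}|P_{ij}|^2\Big)^{1/2}\le C\sqrt{mn}.
$$
Its conditional mean given $\mathcal F_{3n}$ retains only the terms with $i,j\le3n$, and so has norm at most $C\sqrt m$.

Under Assumption 2, the centered part with $i=j$ has norm at most $C\sqrt n$ by (A6). Under Assumption 1 alone, its variance is $o(n^2)$, by the covariance condition and the bounds on $\nu_i$. Conditioning does not increase these norms. Dividing by $n$ proves both claims. ∎

Let $Z_t=(X_t^\top,x_t^{w\top})^\top$. Let $S$ be the sample covariance matrix of $Z_{t-1}$ on $\mathcal I_3$, with blocks $S_{ss}$, $S_{sw}$ and $S_{ww}$.

**Lemma 3.** *Under Assumptions 1 and 2, $P\{\operatorname{eig}_{\min}(S_{ss})<z\}\le Cz^{p/2}$ for $z\ge n^{-1/2}$.*

*Proof.* Take an integer $1\le L\le\sqrt n$. Put $l=\lfloor n/(2L)\rfloor$ and $t_j=2n+2l(j-1)$. For $j\le L$, define
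$$
W_j=l^{-3/2}\sum_{i=0}^{l-1}(x^s_{t_j+l+i}-x^s_{t_j+i})=l^{-3/2}\sum_{i=1}^{2l-1}\min(i,2l-i)\,\Delta x^s_{t_j+i}.
$$
These contrasts have disjoint supports and annihilate constants. Bessel's inequality gives
$$
S_{ss}\ge\frac{l^2}{2n^2}\sum_jW_jW_j^\top\ge\frac1{32L^2}\sum_jW_jW_j^\top .
$$
Construct $W_j^*$ by replacing $\Delta x_t^s$ with $v_t$, and $(\iota_t)_{t\le t_j}$ with an independent copy. Use a fresh copy for each $j$. The $W_j^*$ are then i.i.d., and
$$
\|W_j-W_j^*\|_p\le C\{(l/n)^{1/2}+l^{-1/2}\}\le CL^{-1/2}.
$$
By (A3), $\|W_j^*\|_p\le C$, and $EW_j^*W_j^{*\top}\to\frac23\Omega$ uniformly in $L$, because $l\ge\sqrt n/4$.

Choose $C_0$ so that $EW_j^*W_j^{*\top}1\{|W_j^*|\le C_0\}\ge\Omega/2$. Hoeffding's inequality, applied to the entries of the truncated matrices, shows that $L^{-1}\sum_jW_j^*W_j^{*\top}\ge\Omega/4$ outside an event of probability $Ce^{-L/C}$. Moreover,
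$$
W_jW_j^\top\ge\tfrac12W_j^*W_j^{*\top}-|W_j-W_j^*|^2I_k,\qquad
\Big\|L^{-1}\sum_j|W_j-W_j^*|^2\Big\|_{p/2}\le C/L .
$$
Markov's inequality now yields $P\{\operatorname{eig}_{\min}(S_{ss})<c_0/L\}\le CL^{-p/2}$ for a constant $c_0\in(0,1]$. For $z\le c_0$, take $L=\lfloor c_0/z\rfloor$. Larger $z$ are covered by increasing $C$. ∎

Let $\mathcal R=\min\{1,\ |\mathcal R_1|+|\hat\vartheta-\check\vartheta|\}$.

**Lemma 4.** *Under Assumption 1, the classification is correct and OLS is defined with probability tending to one. Moreover, $a=O_p(1)$ and $\mathcal R=o_p(1)$. If Assumption 2 also holds, there is an event $\mathcal G$ on which the classification is correct and OLS is defined, with*
$$
P(\mathcal G^c)+\|\mathcal R1_{\mathcal G}\|_{4/3}\le Cn^{-1/2}.
$$

*Proof.* Put $\bar Z=\langle Z_{t-1}\rangle_3$, $\bar a=\sqrt n\langle u_t\rangle_3$ and $a^+=1+|\bar a|+|a|$. The normal equations give
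$$
Sa=\sqrt n\langle Z_{t-1}u_t\rangle_3-\bar Z\bar a,\qquad
\hat u_t-u_t=-n^{-1/2}\{\bar a+(Z_{t-1}-\bar Z)^\top a\}. \tag{A8}
$$
The right side of the first equation is bounded in $L^{p/2}$.

The difference $x_t^w-\mathring x_t$ decays geometrically from an initial $L^p$ norm of at most $C\sqrt n$. It is exponentially small for $t\ge2n$, where we ignore it. By (A3), (A5) and (A7),
$$
\|\langle x_{t-1}^w\rangle_3\|_p+\|S_{sw}\|_{p/2}+\|S_{ww}-\Sigma_w\|_{p/2}+\|\langle h_tx_{t-1}^{w\top}\rangle_1\|_{p/2}\le\varrho_n. \tag{A9}
$$

For a large constant $C_0$, let $\mathcal G_0$ be the event that $S$ is invertible, $S_{ww}\ge\Sigma_w/2$ and $\langle|x_{t-1}^w|^4+u_t^4\rangle_3\le C_0$. We claim that on $\mathcal G_0$,
$$
\mathcal R\le a^+\mathcal K_1+\mathcal K_2,\qquad\text{where }\|\mathcal K_1\|_{p/2}+\|\mathcal K_2\|_{p/4}\le\varrho_n. \tag{A10}
$$
There are three groups of terms.

*(a) The remainder $\mathcal R_1$.* The WD block of (A8) reads
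$$
\Sigma_w(a_w-M_3)=-S_{sw}^\top a_s-(S_{ww}-\Sigma_w)a_w-\langle x_{t-1}^w\rangle_3\bar a .
$$
Since $B$ is bounded, (A9) gives the required bound.

*(b) The estimates $\hat\sigma^2$ and $\hat\Xi$.* By (A8),
$$
e:=\langle(\hat u_t-u_t)^4\rangle_3^{1/4}\le Cn^{-1/2}a^+\big(1+\langle|Z_{t-1}|^4\rangle_3^{1/4}\big).
$$
On $\mathcal G_0$, Hölder's inequality shows that replacing $\hat u_t$ by $u_t$ changes these estimates by at most $C(e+e^2)$. We have $\min(1,e+e^2)\le2e$. The remaining errors are covered by (A7) and (A9).

*(c) The long-run covariances.* By (A1), (A3) and $m\le C\sqrt n$, the vector $Y_t-\sum_{l=1}^m\eta_{t+l}$ is bounded in $L^p$. Apply Burkholder's inequality separately for each $l$. For any adapted $f_t$ bounded in $L^p$, this gives
$$
\|\langle Y_t\rangle_4\|_p+\|\langle f_tY_t^\top\rangle_4\|_{p/2}\le C.
$$
By (A1) and (A8), replacing $\hat u_t$ by $u_t$ and $\Delta x_t^s$ by $v_t$ in $\hat\omega,\hat\Lambda,\hat\Omega$ therefore causes an error of the form $a^+\mathcal K_1$.

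Next, $Y_t-\check Y_t=(\rho^m-I_k)\sqrt nX_t$. By (A5), replacing $Y_t$ by $\check Y_t$ costs at most $Cm/n$ in $L^{p/2}$. Finally, (A7) applies to $\langle v_tu_t\rangle_4$ and $\langle v_tv_t^\top\rangle_4$. This proves (A10).

Under Assumption 1, $S_{ss}$ converges in distribution to the covariance matrix of the path of $\mathcal X$ on $[2,3]$, which is almost surely positive definite. Together with (A7) and (A9), this gives consistent classification, $P(\mathcal G_0)\to1$ and $a^+=O_p(1)$. Hence $\mathcal R=o_p(1)$.

Under Assumption 2, let $\mathcal G$ be the event that
$$
\operatorname{eig}_{\min}(S_{ss})\ge n^{-1/8},\qquad |S_{sw}|+|S_{ww}-\Sigma_w|\le n^{-1/4},\qquad \langle|x_{t-1}^w|^4+u_t^4\rangle_3\le C_0 .
$$
Lemma 3, (A7) and (A9) give $P(\mathcal G^c)\le Cn^{-1/2}$. For large $n$, we have $\mathcal G\subset\mathcal G_0$. On $\mathcal G$, the classification is correct and
$$
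|S^{-1}|\le C\{1+1/\operatorname{eig}_{\min}(S_{ss})\}.
$$
Since $p/2>4$, Lemma 3 implies $\|S^{-1}1_{\mathcal G}\|_4\le C$. Thus $\|a^+1_{\mathcal G}\|_2\le C$ by (A8). Hölder's inequality in (A10) completes the proof. ∎

### A.3 Proofs of the theorems

Let $O_T=(RD^{-2}R^\top)^{-1/2}RD^{-1}$. This matrix is nonrandom, and $O_TO_T^\top=I_J$. When the classification is correct,
$$
Q=|O_TN_T+b_T/\hat s|^2,\qquad Q^t=O_TN_T+b_T/\hat s. \tag{A11}
$$
Apart from the default case following (7), $(N_T,\hat s)$ does not depend on $(\mu,\beta)$.

**Proof of Theorem 1.** By Lemmas 2 and 4, $\hat\vartheta\xrightarrow{p}\vartheta$. Equation (A2) and Lemmas 1 and 4 then show that $N_T$ differs by $o_p(1)$ from expression (9), evaluated at $X^0$ and the actual innovations. That expression is a continuous function of $(U^0,M^0,\zeta)$.

We use the following case of Theorem 2.2 of Kurtz and Protter (1991). If adapted integrands and martingale integrators converge jointly in the Skorokhod topology, and the expected quadratic variations are bounded, then the stochastic integrals converge jointly with them.

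It follows that $(U^0,M^0)$ converges in distribution. All components other than $M_3$ converge to functionals of the Brownian limit of $(u_t,\eta_t)$ on $[0,2]$. The limit of $M_3$ is a Brownian increment over $[2,3]$, so it is an independent $N(0,\Xi)$ vector.

For the residual version, (A8) shows that replacing $\hat u_t$ by $u_t$ changes $\zeta$ by $O_p(\sqrt{m/n})$. Continue the martingale array after $t=4n$ with increments $m^{-1/2}u_t$ and time steps $1/m$. The martingale invariance principle then gives joint convergence of $\zeta$ to an independent $N(0,I_K)$ vector. For the randomized version this is immediate.

The limit law of $(U^0,M^0,\zeta)$ is therefore the same as under the Gaussian inputs of Proposition 2. Under those inputs, (9) is standard normal for every $n$. Hence $N_T\xrightarrow{d}N(0,I_K)$.

The limit of $A$ is $\int_0^1q(\mathcal X)q(\mathcal X)^\top/|q(\mathcal X)|$, which is almost surely positive definite. The limit of $\bar\kappa$ is $\int_1^2\kappa(\mathcal X)$. It is positive because $\mathcal X$ is continuous and $\mathcal X(1)$ almost surely has no zero coordinate. Thus $\hat s$ has a positive finite limit.

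Under $H_0$ we have $b_T=0$. Every subsequence has a further subsequence along which $O_T$ converges to a matrix with orthonormal rows. Equation (A11) gives the null limits. ∎

**Proof of Theorem 2.** Fix a Borel set $\mathcal E$. Let $\varphi$ be a smooth function with values in $[0,1]$ and compact support in $\Theta$, equal to one on a closed ball $\Theta_0$ around $\vartheta$. For $\theta\in\Theta$, define
$$
\pi(\theta;U,M)=\varphi(\theta)\,P_\zeta\left[\frac1{\tau(\theta)}\begin{pmatrix}\mathcal M(\theta)\\ dM_3\end{pmatrix}+\Big\{I_K-\frac{V(\theta)}{\tau^2(\theta)}\Big\}^{1/2}\zeta\in\mathcal E\right],
$$
and set $\pi=0$ outside $\Theta$. We suppress the dependence on the bounded matrices $\dot H$ and $\dot G$, which disappears at $\theta=\vartheta$.

The Gaussian covariance in this formula has eigenvalues in $[1/2,1]$. Derivatives of the probability with respect to the mean and covariance are bounded by the $L^1$ norms of the corresponding derivatives of the normal density. These bounds are uniform in $\mathcal E$ and in the mean. The mean is affine in $M$. By the properties of the weights in Section A.1, every partial derivative of order $j\le3$ in $(\theta,U,M)$ therefore satisfies
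$$
|\partial^j\pi|\le C(1+|M|)^j\qquad\text{for }U\in\mathcal U. \tag{A12}
$$
Derivatives in $M$ alone are bounded by $C$.

*Step 1: removing the estimated covariances.* By Lemmas 2 and 4, the event $\mathcal G\cap\{\hat\vartheta\in\Theta_0\}$ fails with probability at most $Cn^{-1/2}$. On this event, (A2) and (A12) give
$$
|P_\zeta(N_T\in\mathcal E)-\pi(\check\vartheta;U,M)|\le C(1+|M|)\mathcal R .
$$
The contribution to the expectation is at most $C\|1+|M|\|_4\|\mathcal R1_{\mathcal G}\|_{4/3}\le Cn^{-1/2}$.

Now expand $\pi(\check\vartheta;U,M)$ to second order at $\vartheta$. Its gradient there is $\mathcal F_{3n}$-measurable. By Lemmas 1 and 2,
$$
|E\pi(\check\vartheta;U,M)-E\pi(\vartheta;U,M)|
\le C\|E_{3n}\check\vartheta-\vartheta\|_4+C\|\check\vartheta-\vartheta\|_4^2\le Cn^{-1/2}.
$$
Lemma 1, (A12) and the convexity of $\mathcal U$ allow us to replace $(U,M)$ by $(U^0,M^0)$ at the same cost. Thus
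$$
|P(N_T\in\mathcal E)-E\pi(\vartheta;U^0,M^0)|\le Cn^{-1/2}. \tag{A13}
$$

*Step 2: derivatives in the innovations.* Put $\xi_t=(u_t,\eta_t^\top)^\top$ for $t\le2n$ and $\xi_t=w_t$ for $t\in\mathcal I_3$. Given $X_0$, the variable $\pi(\vartheta;U^0,M^0)$ is a smooth function $\Phi(\xi_1,\dots,\xi_{3n})$. Let $\xi_t^\dagger$ be independent centered Gaussian vectors with the same covariances as $\xi_t$, independent of everything else.

For $0\le i\le3n$, say that a random point has *type $i$* if its coordinates are as follows:

- for $t<i$, the coordinate is $\xi_t$;
- for $t=i$, it is $z\xi_i$ or $z\xi_i^\dagger$, with a constant $z\in[0,1]$;
- for each $t>i$, it is $0$ or $\xi_t^\dagger$, chosen nonrandomly.

Consider a derivative of order $j\in\{1,2,3\}$ in coordinates with indices at least $i$, evaluated at a point of type $i$. We claim that
$$
\|\partial^j\Phi\|_{8/3}\le Cn^{-j/2}\quad(i\le2n),\qquad
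|\partial^j\Phi|\le Cn^{-j/2}\quad(i>2n). \tag{A14}
$$
If $i>2n$, only $M_3$ is differentiated, and the claim is immediate.

Let $i\le2n$. The process $X^0$ is affine in the innovations, with coefficients $O(n^{-1/2})$. The functions averaged in $U^0$ have bounded derivatives of positive order. Hence $|\partial^jU^0|\le Cn^{-j/2}$.

By the product rule, each entry of $n^{j/2}\partial^jM^0$ is a bounded term plus a sum $n^{-1/2}\sum_{t>i}f_{t-1}^\top\xi_t^\dagger$. Here $f_{t-1}$ is bounded and depends only on $X_0$ and earlier coordinates. By Burkholder's inequality, this sum has bounded moments of every order.

At such a point $M^0$ is itself bounded in $L^p$, because the weights are bounded and the coordinates in $\mathcal I_3$ are Gaussian or zero. Since $p/3>8/3$, the chain rule and (A12) prove (A14).

*Step 3: Gaussian replacement.* Replace $\xi_t$ by $\xi_t^\dagger$ one coordinate at a time, starting from $t=3n$. At each replacement, expand both values of $\Phi$ to second order around
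$$
(\xi_1,\dots,\xi_{t-1},0,\xi_{t+1}^\dagger,\dots,\xi_{3n}^\dagger).
$$
The linear terms have mean zero. By (A14) and Hölder's inequality, each remainder, written in integral form, has mean at most $Cn^{-3/2}$ in absolute value.

To treat the quadratic terms, put $\Upsilon_t=\xi_t\xi_t^\top-E\xi_t\xi_t^\top$. For $0\le i<t$, let $\Phi_t^{(i)}$ be the Hessian in coordinate $t$, evaluated at
$$
(\xi_1,\dots,\xi_i,0,\dots,0,\xi_{t+1}^\dagger,\dots,\xi_{3n}^\dagger).
$$
The expectations of the two quadratic terms differ by $\frac12E\operatorname{tr}(\Phi_t^{(t-1)}\Upsilon_t)$. Write
$$
\Phi_t^{(t-1)}=\Phi_t^{(0)}+\sum_{i=1}^{t-1}\big(\Phi_t^{(i)}-\Phi_t^{(i-1)}\big).
$$
By (A14), the first term has $L^2$ norm at most $C/n$, and each summand has $L^2$ norm at most $Cn^{-3/2}$. The term with index $i$ is measurable with respect to $\mathcal F_i$ and the independent Gaussian variables. Consequently
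$$
|E\operatorname{tr}(\Phi_t^{(t-1)}\Upsilon_t)|\le Cn^{-1}\|E_0\Upsilon_t\|_2+Cn^{-3/2}\sum_{i=1}^{t-1}\|E_i\Upsilon_t\|_2 .
$$
The entries of $\Upsilon_t$ are centered products of two or four short-memory processes. By (A6), the sum of these bounds over $t$ is at most $Cn^{-1/2}$. Therefore
$$
|E\Phi(\xi)-E\Phi(\xi^\dagger)|\le Cn^{-1/2}.
$$
Proposition 2 gives $E\Phi(\xi^\dagger)=P\{N(0,I_K)\in\mathcal E\}$. Together with (A13) and $n\asymp T$, this proves the bound for $N_T$, uniformly in $\mathcal E$. The bounds for $Q$ and $Q^t$ follow from (A11), Lemma 4 and $O_TO_T^\top=I_J$. ∎

**Proof of Theorem 3.** Part (i) follows from (A11), because $N_T$ and $\hat s$ are $O_p(1)$ along every sequence of slopes.

For (ii), pass to a subsequence along which $O_T$ converges. By the proof of Theorem 1, $(O_TN_T,\hat s)$ converges in distribution to a pair $(N_*,s_*)$, with $N_*\sim N(0,1)$ and $0<s_*<\infty$. Given the limit of $(U^0,M^0)$, the variable $s_*$ is fixed and $N_*$ is normal with variance at least $1/2$. If $z_\alpha$ is the right-sided critical value, the limiting power is
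$$
\alpha+P(z_\alpha-b/s_*<N_*\le z_\alpha)>\alpha .
$$
The left-sided case is identical.

For (iii), put $\beta_0=\beta-D^{-1}O_T^\top b_T$. Then $R\beta_0=r_J$ and $|D(\beta-\beta_0)|=|b_T|$. The Kullback–Leibler divergence between the laws of the data under $\beta$ and $\beta_0$ equals
$$
\frac1{2\operatorname{Var}(u_t\mid\varepsilon_t)}\sum_{t=1}^TE\{x_{t-1}^\top(\beta-\beta_0)\}^2\le C|b_T|^2,
$$
because $E|D^{-1}x_{t-1}|^2\le C/n$. Pinsker's inequality completes the proof. ∎
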